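# When Does Hiding the Direction Stop a Sandwich? Exact Thresholds and a Classification Beyond Two Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

On a two-token constant-product pool, a private mempool defeats guaranteed sandwich attacks by hiding the victim's direction, because a swap that hurts buyers helps sellers. Does this defense survive a third token? We answer for fee-free markets, one victim, and an attacker who only swaps and has no capital limit. On a route through two constant-product pools it already fails: the attacker can reduce the route's depth without moving its price. We find the exact guaranteed profit and leakage threshold. Both depend on the upper end of the leaked size range, and if the size is known, hiding the direction leaves the gross profit unchanged. We then classify the smooth, strictly curved markets on three or more tokens in which the defense works at every state and for every pair. Among those with finite reserves there is only one family, the logarithmic market scoring rule up to units. Finally, for weighted pools and hub-and-spoke networks, we determine which sets of candidate pairs admit a common front-run. In a weighted pool, one exists exactly when the leak rules out some token as the victim's output.

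> *"Turn not to the right hand nor to the left."*
> — Proverbs 4:27 (King James Version)

## 1. Introduction

A hidden order will swap token $X$ for token $Y$, or $Y$ for $X$, and an attacker must trade before learning which. Can the attacker be sure to profit? Lin, Li, and Lai [1] show that on a single two-token constant-product pool it cannot. When the direction is public and the size lies in $[\ell,u]$, they show that the guaranteed profit is

$$W(\ell)=\frac{\tau\ell(X+\ell)}{X+\tau\ell},$$

where $X$ is the input reserve and $\tau$ is the victim's slippage tolerance. The upper endpoint $u$ plays no role. We ask what becomes of both conclusions when the market holds a third token.

Take an $X$–$Z$ pool and a $Z$–$Y$ pool, each with reserves $(100,100)$. A victim who routes 10 units through both pools receives $8.33$, in either direction. Suppose the attacker first sells 25 units of $Z$ to each pool, obtaining $20X$ and $20Y$. The price of $X$ in terms of $Y$ is still 1, but the victim now receives $8$, in either direction. Afterwards the attacker sells its $20X$ and $20Y$ back for about $50.4Z$. Neither leg depends on what the victim did.

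We call a first leg that keeps a pair's price and reduces its depth a *thinning*. Throughout, the attacker only swaps, has unlimited capital, and must keep every order consistent with the leak executable. Our first result gives the value of thinning.

**Theorem A (Value and threshold).** *Consider the endpoints of a route through at least two fee-free constant-product pools, or two tokens of a fee-free constant-product pool with at least three tokens. Let $X$ be the pair's virtual reserve. Suppose the direction is hidden and the size lies in $[\ell,u]$ with $\ell>0$. Settle profit in the victim's input token, and value sizes and profits at the initial price.*

1. *The largest guaranteed gross profit is*
$$W^{\pm}(\ell,u)=\frac{\tau\ell^2(X+u)}{(1-\tau)Xu+\tau\ell(X+u)}.$$
2. *It lies between $(\ell/u)W(\ell)$ and $W(\ell)$, and so equals $W(\ell)$ when the size is known.*
3. *It exceeds an execution cost $c$ exactly when $\ell$ exceeds an explicit threshold depending on $X$, $\tau$, $c$, and $u$.*

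Theorem A is contained in Theorems 4.1 and 4.2. One might hope to restore the defense by changing the pricing rule. Our second result shows how little freedom there is.

**Theorem B (Classification).** *Let a fee-free market on $n\ge3$ tokens be smooth and strictly curved, with finite reserves (Definition 3.1). The following are equivalent.*

1. *At no state does a first leg front-run two opposite orders on the same pair.*
2. *The market's invariant is $\sum_i C_ie^{-b_ix_i}=1$ for some constants $b_i,C_i>0$.*

Up to the units of the tokens, this invariant is Hanson's logarithmic market scoring rule (LMSR) [7]. Theorem B follows from Theorem 4.3, which drops the assumption of finite reserves and finds a larger family indexed by rooted forests. Weighted pools, StableSwap pools, and connected networks of constant-product pools on three or more tokens all fall outside it (Corollary 4.4).

Our third result lets the mempool hide the pair as well. The leak is then a directed graph, with an arc $i\to j$ if the victim might sell $i$ for $j$.

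**Theorem C (Hidden pairs).** *With bounded sizes and no fees, a single admissible first leg front-runs every consistent order*

1. *in an LMSR, exactly when the graph is acyclic;*
2. *in a weighted pool, exactly when some token is never the output;*
3. *in a hub-and-spoke network of constant-product pools, exactly when the hub cannot be reached from a directed cycle.*

Theorem C is contained in Theorem 4.5. Thinning needs much more capital than an ordinary sandwich, so fees weigh on it more heavily. Section 6 quantifies both points.

## 2. Related Work

The closest work is that of Lin, Li, and Lai [1]. We take from it the interval leakage model, robust admissibility, and the value $W$. Its proposition on direction ambiguity is the two-token, equal-weight case of the impossibility in Theorem 4.5(b). Our results concern larger markets and do not contradict it.

Sandwiches of observed orders are analyzed by Zhou et al. [2] and by Heimbach and Wattenhofer [3]. The idea of hurting a victim through depth is due to Zhou et al., whose liquidity provider withdraws its stake before the victim trades. A thinning achieves the same effect by swaps alone, and our question is when that is possible and what it guarantees under a leak. Kulkarni, Diamandis, and Chitra [4] study sandwiches on general curves and on networks. Our profit identity (2) is their equation (6), read in $n$ dimensions. Heimbach et al. [5] measure attacks on protected order flow, including systems that publish hints or decoys, and Gogol et al. [6] study sandwiches in private rollup mempools.

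Schlegel, Kwaśnicki, and Mamageishvili [8] characterize the LMSR, together with the constant-sum rule, by independence and translation invariance. They motivate independence partly as protection against manipulation of a pair's exchange rate. We assume neither axiom, although we do assume smoothness and convexity. Weighted pools satisfy independence and can still be thinned.

Geometrically, the absence of thinning says that parallel coordinate sections of the invariant surface are locally translates of each other. Surfaces generated by translation in several ways are the subject of a classical theory of Lie; see Little [9]. That theory suggested the rigidity proved here, but our argument does not use it.

## 3. Preliminaries and Model

### 3.1 Markets and Sandwich Bundles

**Definition 3.1 (Market).** A *market* on $n$ tokens is a nonempty closed convex set $K\subsetneq\mathbb R^n$ with $K+\mathbb R^n_{\ge0}\subseteq K$ that satisfies two conditions.

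- It is *smooth*: its boundary $S$ is a $C^\infty$ hypersurface with inward normal $p(x)\in\mathbb R^n_{>0}$.
- It is *strictly curved*: the form $Q(\xi,\eta)=-\eta\cdot dp(\xi)$ is positive definite on each tangent space.

It has *finite reserves* if every coordinate is bounded below on $K$.

A *state* is a reserve vector $x\in S$, and $p(x)$ is its price vector, defined up to scale. Every line parallel to $(1,\dots,1)$ meets $S$ exactly once, so $S$ is the graph of a convex function over a hyperplane and is connected.

Examples are the *weighted pools* $\{x>0:\prod_i x_i^{w_i}\ge k\}$ of Balancer, with $w_i>0$, and the *StableSwap pools* $\{x>0:a\sum_i x_i-b/\prod_i x_i\ge k\}$ of Curve, with $a,b>0$. Equal weights give the $n$-token constant-product pool. A connected *network* of two-token constant-product pools is also a market, with $K$ the Minkowski sum of the pools (see the proof of Corollary 4.4). This models optimal routing from an arbitrage-free state. On a tree, such as a route or a hub with spokes, every configuration is arbitrage-free and each order has only one route.

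An *order* $(i,j,q)$ sells $q>0$ units of token $i$ for token $j$. At state $x$ it receives

$$h_x(i,j,q)=\max\{v: x+qe_i-ve_j\in K\}.\tag{1}$$

By the implicit function theorem, $h$ is smooth in $(x,q)$ for $q\ge0$. It is strictly increasing and strictly concave in $q$, and vanishes at $q=0$. We omit $i,j$ when they are clear.

A *first leg* moves the market from $x$ to any state $x'$. Finitely many swaps achieve this, because swap directions span each tangent space and $S$ is connected. The victim then receives $v=h_{x'}(q)$. The attacker *unwinds* by moving the market to $x+h_x^{-1}(v)e_i-ve_j$. It is then flat in every token except $i$, in which it has gained

$$\pi=q-h_x^{-1}(v).\tag{2}$$

If $v$ is outside the range of $h_x$, we put $\pi=-\infty$.

The leg *front-runs* the order if $v<h_x(q)$, which is equivalent to $\pi>0$. In that case $x+qe_i-ve_j$ is interior to $K$, so settling in any token fixed in advance also gives a positive profit.

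### 3.2 Leakage Signals

The slippage tolerance $\tau\in(0,1)$ is public. A leg is *admissible* for an order if $v\ge(1-\tau)h_x(q)$. When equality holds, it earns the *full-slippage profit*, which by (2) no admissible leg can exceed.

**Definition 3.2 (Leak).** A *leak* is a directed graph $H$ on all $n$ tokens, with at least one arc and no loops, together with a nonempty bounded set of positive sizes for each arc. These specify the *consistent* orders. A leg is *robustly admissible* if it is admissible for all of them. It is a *universal front-run* if it also front-runs all of them.

Hiding only the direction corresponds to the two arcs $i\to j$ and $j\to i$.

### 3.3 Forest Markets

**Definition 3.3 (Forest market).** A *weighted forest* consists of a partial order $\preceq$ on the tokens, in which the predecessors of each token form a chain, and of rates $b_i\ge0$. At most one rate is zero, and a token with rate zero is comparable to no other. Put

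$$\theta_v(x)=\sum_{i\preceq v}b_ix_i\ \text{ if } b_v>0,\qquad \theta_v(x)=x_v\ \text{ if } b_v=0.$$

A *forest market* is a set of the form

$$\Big\{x:\sum_vC_ve^{-\theta_v(x)}\le1\Big\}\qquad\text{or}\qquad\Big\{x:\sum_{v\ne o}C_ve^{-\theta_v(x)}\le x_o+C\Big\},$$

with all $C_v>0$ and $C\in\mathbb R$. The first form applies when all rates are positive, and the second when $b_o=0$.

The first form with no two tokens comparable is the LMSR. With a general order, it is an LMSR whose tokens are securities on nested or disjoint events.

## 4. Main Results

A *constant-product pair with a spare token* is either the pair of endpoints of a path of at least two constant-product pools, or a pair of tokens in a constant-product pool with $n\ge3$. Such a pair trades like a single pool with *virtual reserves* $(X,Y)$ (Lemma 5.1). We value sizes and profits in token $X$ at the initial price, so a reverse order of size $q$ sells $qY/X$ units of $Y$.

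**Theorem 4.1 (Exact robust value).** *Fix a constant-product pair with a spare token.*

*(a) If the direction $X\to Y$ is public, a leg producing virtual reserves $(X,(1-\tau)Y)$ earns the full-slippage profit $W(q)$ at every size $q$.*

*(b) If the direction is hidden and the sizes are $[\ell,u]$ with $0<\ell\le u$, the largest worst-case profit of a robustly admissible leg is $W^\pm(\ell,u)$. It is attained exactly by the legs that multiply both virtual reserves by*

$$t^\star=\frac{(1-\tau)u}{u+\tau X}.$$

*(c) We have $(\ell/u)W(\ell)\le W^\pm(\ell,u)\le W(\ell)$.*

The optimal leg in (b) depends on the interval only through $u$, whereas the optimal leg in [1] depends on it only through $\ell$.

**Theorem 4.2 (Leakage threshold).** *In the setting of Theorem 4.1(b), let $c\ge0$. Some robustly admissible leg earns more than $c$ on every consistent order if and only if*

$$\ell>\lambda_c^\pm(u):=\frac12\left(c+\sqrt{c^2+\frac{4c(1-\tau)Xu}{\tau(X+u)}}\right).$$

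**Theorem 4.3 (Dichotomy).** *Let $K$ be a market on $n\ge3$ tokens.*

*(a) If $K$ is a forest market, a leg front-runs $(i,j,q)$ if and only if it lowers $p_i/p_j$. In particular, no leg front-runs two opposite orders, whatever their sizes.*

*(b) Otherwise there are a pair $\{i,j\}$ and a nonempty open set of states, dense if $S$ is real analytic, at each of which the following hold for some $u>0$.*

- *For every $\tau$, one leg is admissible for and front-runs all orders on the pair, in both directions, with inputs in $(0,u]$.*
- *For any $q,q'\in(0,u]$ and all sufficiently small $\tau$, depending on $q$ and $q'$, one leg earns the full-slippage profit on both $(i,j,q)$ and $(j,i,q')$.*

**Corollary 4.4 (Finite reserves).** *A forest market has finite reserves if and only if it is an LMSR. On $n\ge3$ tokens, every weighted pool, StableSwap pool, and connected network of constant-product pools satisfies Theorem 4.3(b) on a dense open set of states.*

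A *hub-and-spoke network* has a hub token $0$ and one constant-product pool between $0$ and each other token.

**Theorem 4.5 (Hidden pairs).** *Fix any state, any $\tau$, and a leak with graph $H$. A universal front-run exists*

*(a) in a forest market, if and only if $H$ has no directed cycle;*

*(b) in a weighted pool, if and only if some token has no incoming arc;*

*(c) in a hub-and-spoke network, if and only if no directed cycle of $H$ contains the hub or has a directed path to it.*

## 5. Proof Overview

Three lemmas carry the results. Their proofs and the remaining steps are in Appendix A.

**Lemma 5.1 (Virtual reserves).** *A constant-product pair with a spare token trades in both directions like one constant-product pool. A first leg can set its virtual reserves to any point of $\mathbb R^2_{>0}$.*

The attacker thus controls both price and depth. Any change of price favors one direction, so the best worst case leaves the price alone. A loss of depth hurts large orders most, so the slippage guard binds at $u$, while the profit is smallest at $\ell$. This gives Theorems 4.1 and 4.2.

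In a general market, define the *price* and *curvature* of an ordered pair by

$$r_{ij}=h_x'(i,j,0)=p_i/p_j,\qquad \kappa_{ij}=-h_x''(i,j,0)>0,$$

where primes denote derivatives in $q$.

**Lemma 5.2 (Thinning).** *If the differentials of $r_{ij}$ and $\kappa_{ij}$ on $S$ are linearly independent at a state, both conclusions of Theorem 4.3(b) hold there.*

**Lemma 5.3 (Rigidity).** *Let $n\ge3$, and suppose these differentials are dependent at every state and for every pair. Then there are constants $\beta_{ij}$ with*

$$\kappa_{ij}=\beta_{ij}r_{ij}+\beta_{ji}r_{ij}^2.\tag{3}$$

*Moreover, for distinct $i,j,k$,*

$$\beta_{ij}\ne\beta_{ik}\quad\Longrightarrow\quad\beta_{ij}=-\beta_{ik},\quad\beta_{ji}=\beta_{jk},\quad\beta_{ki}=\beta_{kj}.\tag{4}$$

Lemma 5.3 is the main step. The curvatures of the three pairs in a triple come from one surface, so they obey compatibility equations. If each depends only on its own price, the equations are overdetermined and force (3). Rule (4) then makes the relation $\beta_{ij}<0$ a forest order, and an integration recovers the market. Theorem 4.5 follows by comparing the attacker's changes to prices or reserves along the arcs of $H$.

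## 6. Extensions and Boundary Cases

Proofs for this section are in Appendix B.

### 6.1 Other Leaks

**Proposition 6.1 (Hiding the pair among all but one token).** *In an $n$-token constant-product pool, let $X$ be the common value of the reserves at initial prices. Suppose $H$ has a directed cycle and an isolated token, and every arc has sizes $[\ell,u]$ by value. Then the largest guaranteed profit is exactly $W^\pm(\ell,u)$.*

So once the direction is hidden, hiding the pair among $n-1$ of the $n$ tokens does not reduce the guarantee at all.

**Proposition 6.2 (Bit-prefix leakage).** *For a constant-product pair with a spare token, consider the size bins $I_j=[j\Delta,(j+1)\Delta]$ with $j\ge1$. If a profit above $c$ can be guaranteed on $I_j$ with the direction public, it can be guaranteed on $I_{j+1}$ with the direction hidden.*

Hiding the direction therefore protects at most one more of these bins.

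**Example 6.3 (Size of the threshold).** Take $X=10^6$, $\tau=0.02$, and $c=100$. With the direction public, the threshold is about $4{,}976$ [1]. With it hidden, the threshold is about $7{,}015$ for $u=10^4$ and $21{,}156$ for $u=10^5$.

### 6.2 Capital and Fees

On a two-pool route, the optimal leg raises both reserves of the middle token by the fraction $\tau(X+u)/((1-\tau)u)$. For $\tau=0.5\%$ and $u=0.01X$, this is about one half. The attack therefore trades far more than the victim does. It nevertheless survives a small fee when the order is large.

**Proposition 6.4 (Fees).** *In a three-token constant-product pool, suppose a fee $\rho\in[0,1)$ is withheld from every input and kept out of the reserves. Put $\alpha=1-\rho$ and value the attacker's fees at initial prices. Let the pair be known, the direction hidden, and the sizes $[\ell,u]$ with $u\le X$. If*

$$\alpha\ell/X>2\sqrt{\rho/\alpha},$$

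*then some robustly admissible thinning has positive profit net of swap fees on every consistent order.*

The condition asks for $\ell/X$ above roughly $2\%$ when $\rho=0.01\%$, and roughly $11\%$ when $\rho=0.3\%$. We prove only that it is sufficient.

**What must be hidden beyond two tokens.** Against a swap-only attacker in a fee-free LMSR, hiding the direction rules out a universal front-run. In a weighted pool, every token must remain a possible output. In a hub-and-spoke network, if the hub is known not to be the output, no further hiding of the pair or direction rules one out. These statements concern positive gross profit. For constant-product pairs with an execution cost, Theorem 4.2 says how wide the size range must be.

## 7. Open Problems

1. **General networks.** Is there a combinatorial criterion like Theorem 4.5 for every network of constant-product pools, or does the answer depend on the depths?
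2. **Optimal thinning with fees.** Proposition 6.4 gives one profitable attack. We do not know the exact value or threshold with fees.
3. **Piecewise markets.** Concentrated liquidity violates Definition 3.1. Which piecewise smooth markets are protected by hiding the direction?

## Appendix A. Deferred Proofs for the Main Results

### A.1 Structural lemmas

We use the following observation several times. The ratio $h_x(q)/q$ extends to a positive continuous function on $S\times[0,\infty)$. Hence

$$\text{for any leak and any }\tau\text{, every leg close enough to }x\text{ is robustly admissible.}\tag{5}$$

For a price vector $p$ at a state, define

$$T_{ij}=e_i/p_i-e_j/p_j,\qquad d_{ij}=Q(T_{ij},T_{ij})>0.$$

For fixed $k$, the vectors $T_{ik}$ form a basis of the tangent space, and $T_{ik}-T_{jk}=T_{ij}$. So the numbers $d_{ij}$ determine $Q$.

The curve $\sigma(q)=x+qe_i-h_x(q)e_j$ satisfies $p\cdot\sigma'=0$ and $\sigma'(0)=p_iT_{ij}$. Differentiating the first identity at $q=0$ gives

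$$\kappa_{ij}=p_i^2d_{ij}/p_j.\tag{6}$$

Thus (3) is equivalent to

$$d_{ij}=\beta_{ij}/p_i+\beta_{ji}/p_j.\tag{7}$$

**Proof of Lemma 5.1.** In a pool with $n\ge3$ tokens, the virtual reserves are the two actual reserves. A third reserve can compensate for any change in their product.

For two consecutive pools with reserves $(X_1,Z_1)$ and $(Z_2,Y_2)$, composing the swaps gives

$$\frac1{h(q)}=\frac{X_1Z_2}{Z_1Y_2}\cdot\frac1q+\frac{Z_1+Z_2}{Z_1Y_2}.\tag{8}$$

So $h(q)=Yq/(X+q)$ with $(X,Y)=(X_1Z_2,\,Z_1Y_2)/(Z_1+Z_2)$. Reversing the route exchanges $X$ and $Y$. In terms of the pool invariants $k_1,k_2$,

$$XY=\frac{k_1k_2}{(Z_1+Z_2)^2},\qquad \frac XY=\frac{k_1}{k_2}\Big(\frac{Z_2}{Z_1}\Big)^2.$$

The attacker chooses $Z_1,Z_2>0$ freely, so every product and ratio can be reached. For a longer path, induction lets us replace all pools but the last by one virtual pool, which can in particular be moved anywhere along its own hyperbola. The two-pool case then applies. ∎

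**Proof of Lemma 5.2.** Write $r=r_{ij}$, $\kappa=\kappa_{ij}$, $h^+(q)=h_x(i,j,q)$, and $h^-(q)=h_x(j,i,q)$. The two directions trace the same plane curve, so Taylor expansion and inversion give

$$h^+(q)=rq-\frac\kappa2q^2+q^3E^+(x,q),\qquad h^-(q)=\frac qr-\frac{\kappa}{2r^3}q^2+q^3E^-(x,q),$$

with $E^\pm$ smooth. Extend $(r,\kappa)$ to local coordinates on $S$. There is $u>0$ such that, near the given state and for all $q\in(0,u]$,

$$\partial_\kappa h^+<0,\qquad\partial_\kappa h^-<0,\qquad\partial_rh^+>0,\qquad\partial_rh^-<0.$$

Increasing the coordinate $\kappa$ slightly lowers all these outputs, and is admissible by (5). This is the first conclusion.

For the second, the four signs show that the Jacobian of $(h^+(q),h^-(q'))$ with respect to $(r,\kappa)$ has negative determinant. The image of this map therefore contains a neighborhood of the pair of honest outputs. For small $\tau$, it contains $1-\tau$ times that pair. ∎

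**Proof of Lemma 5.3.** Since $Q$ is positive definite and $K$ is convex, the map from a state to its price ray is a diffeomorphism onto an open set of rays. Put $y_i=\log p_i$ and $\partial_i=\partial/\partial y_i$. Allowing all scalings of $p$, the vector $y$ ranges over a connected open set $\mathcal P\subseteq\mathbb R^n$, and $d_{ij}$ is a smooth function on $\mathcal P$. Scaling $p$ by $s$ scales $Q$ by $s$ and $T_{ij}$ by $1/s$. Hence

$$\sum_k\partial_kd_{ij}=-d_{ij}.\tag{9}$$

Since $r_{ij}=e^{y_i-y_j}$, the hypothesis and (6) give $\partial_kd_{ij}=0$ for $k\notin\{i,j\}$.

Fix any three tokens and label them $0,1,2$. Define $a_0,a_1,a_2$ by

$$d_{01}=a_0+a_1,\qquad d_{12}=a_1+a_2,\qquad d_{02}=a_0+a_2.$$

Each $a_i$ satisfies (9) and locally depends only on $y_0,y_1,y_2$. The vanishing of $\partial_0d_{12}$, $\partial_1d_{02}$, and $\partial_2d_{01}$ lets us define

$$\delta_0=\partial_0a_1=-\partial_0a_2,\qquad\delta_1=\partial_1a_2=-\partial_1a_0,\qquad\delta_2=\partial_2a_0=-\partial_2a_1.$$

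This notation is invariant under cyclic relabeling.

*Step 1: $a_0\delta_0=a_1\delta_1=a_2\delta_2$.* Locally write $S$ as a graph $x_0=F$, where $F$ is a function of the other reserves, and normalize $p_0=1$. Then $p_i=-F_i$ for $i\neq0$, and $Q$ is the Hessian of $F$. By polarization, $Q(T_{10},T_{20})=a_0$. Therefore

$$F_{11}=p_1^2(a_0+a_1),\qquad F_{12}=p_1p_2a_0.$$

From $\partial y_i/\partial x_j=-F_{ij}/p_i$ we obtain

$$\frac{\partial y_1}{\partial x_1}=-p_1(a_0+a_1),\qquad\frac{\partial y_2}{\partial x_1}=-p_1a_0,\qquad\frac{\partial y_1}{\partial x_2}=-p_2a_0.$$

Here $F_{11}$ depends only on $y_1$, and $F_{12}$ only on $y_1,y_2$. The identity $\partial F_{11}/\partial x_2=\partial F_{12}/\partial x_1$, divided by $-p_1^2p_2$, reads

$$a_0\big[2(a_0+a_1)+\partial_1a_0+\partial_1a_1\big]=(a_0+a_1)(a_0+\partial_1a_0)+a_0(a_0+\partial_2a_0).$$

It simplifies to $a_0(a_1+\partial_1a_1)=-a_1\delta_1+a_0\delta_2$. By (9), $a_1+\partial_1a_1=\delta_2-\delta_0$. Hence $a_0\delta_0=a_1\delta_1$. Homogeneity removes the normalization $p_0=1$, and cyclic relabeling gives the other equality. Call the common value $\psi$.

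*Step 2: $\psi=0$.* Work on the open set where $\psi\ne0$, so that $\delta_i=\psi/a_i$. Equality of the mixed partials of $a_0$ gives $\partial_1\delta_2+\partial_2\delta_1=0$, that is,

$$\frac{\partial_1\psi}{a_2}-\frac{\psi\delta_1}{a_2^2}+\frac{\partial_2\psi}{a_1}+\frac{\psi\delta_2}{a_1^2}=0.$$

Multiplying by $a_1a_2$ and using Step 1,

$$a_1\partial_1\psi+a_2\partial_2\psi=\psi(\delta_2-\delta_1).$$

Adding the three cyclic versions gives $\sum_ia_i\partial_i\psi=0$. Subtracting the displayed version gives $a_0\partial_0\psi=\psi(\delta_1-\delta_2)$, and so

$$\partial_0\psi=\delta_0(\delta_1-\delta_2).$$

The three cyclic versions of the right side sum to zero, so $\sum_i\partial_i\psi=0$. But $\psi$ is homogeneous of degree $-2$ in $p$, so $\sum_i\partial_i\psi=-2\psi$. The set where $\psi\neq0$ is therefore empty.

*Step 3: the form of $d_{01}$.* From the definitions,

$$2\delta_0=\partial_0d_{01}-\partial_0d_{02},\qquad2\delta_1=\partial_1d_{12}-\partial_1d_{01}.$$

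Thus $2\partial_1\delta_0=\partial_0\partial_1d_{01}=-2\partial_0\delta_1$. Suppose this quantity is nonzero at some point. Nearby, the zero sets of $\delta_0$ and $\delta_1$ are nowhere dense, so there is a point where neither vanishes. Step 2 then gives $a_0=a_1=0$ there, contradicting $d_{01}>0$.

Hence $\partial_0\partial_1d_{01}=0$ on $\mathcal P$. Differentiating (9) gives $\partial_0^2d_{01}=-\partial_0d_{01}$. So all partial derivatives of $p_0\partial_0d_{01}$ vanish, and it equals a constant $-\beta_{01}$. Likewise $p_1\partial_1d_{01}=-\beta_{10}$. Now (9) gives (7) for the pair $\{0,1\}$. Every pair lies in a triple, so (3) holds.

*Step 4: the rule.* By (7), $2\delta_0=(\beta_{02}-\beta_{01})/p_0$. If $\beta_{01}\ne\beta_{02}$, Step 2 forces

$$0=2a_0=\frac{\beta_{01}+\beta_{02}}{p_0}+\frac{\beta_{10}-\beta_{12}}{p_1}+\frac{\beta_{20}-\beta_{21}}{p_2}$$

on the open set $\mathcal P$. All three numerators vanish, which is (4). ∎

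**Lemma A.1 (Forest forms).** *Fix a weighted forest and $p\in\mathbb R^n_{>0}$. Write the linear form $\xi\mapsto p\cdot\xi$ as $\sum_v\omega_v\theta_v$, and put*

$$Q^*(\xi,\eta)=\sum_{v:\,b_v>0}\omega_v\theta_v(\xi)\theta_v(\eta).$$

*Then $Q^*(T_{ij},T_{ij})=\beta_{ij}/p_i+\beta_{ji}/p_j$, where $\beta_{ij}=-b_i$ if $i\prec j$ and $\beta_{ij}=b_i$ otherwise.*

**Proof.** The forms $\theta_v$ are triangular with nonzero diagonal, so they are a basis and the $\omega_v$ are well defined. For $b_j>0$ we have $p_j=b_j\sum_{v\succeq j}\omega_v$. Also

$$Q^*(e_i,e_j)=b_ib_j\sum_{v\succeq i,\ v\succeq j}\omega_v.$$

This equals $b_ip_j$ if $i\preceq j$. It is zero if $i$ and $j$ are incomparable, since they then have no common successor. Expanding $T_{ij}$ gives the claim. ∎

### A.2 Value and threshold

**Proof of Theorem 4.1.** By Lemma 5.1, a leg multiplies the two virtual reserves by arbitrary positive factors. Consider an order $i\to j$ of size $q$, and let $t_i,t_j$ be the factors on its input and output reserves. By value, its honest output is $Xq/(X+q)$, and its output after the leg is $v=t_jXq/(t_iX+q)$. Put

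$$g_{ij}(q)=\frac{t_i}{t_j}-1+\Big(\frac1{t_j}-1\Big)\frac qX.$$

Then $1/v=(1+g_{ij}(q))/q+1/X$. So the leg is admissible if and only if

$$g_{ij}(q)\le\frac{\tau}{1-\tau}\Big(1+\frac qX\Big),\tag{10}$$

and (2) becomes

$$\pi=q\,f(g_{ij}(q)),\qquad f(g)=\frac g{1+g},\tag{11}$$

with $f(g)=-\infty$ for $g\le-1$. Equality in (10) gives $\pi=W(q)$.

For (a), the factors $t_i=1$ and $t_j=1-\tau$ give equality in (10) for every $q$.

For (b), put

$$\gamma=\frac{\tau(X+u)}{(1-\tau)Xu}.$$

Then $t^\star=1/(1+\gamma X)$ and $W^\pm(\ell,u)=\ell f(\gamma\ell)$, and the right side of (10) at $q=u$ is $\gamma u$. If both factors equal $t^\star$, then $g_{ij}(q)=\gamma q$ in both directions. Inequality (10) is affine in $q$ and holds at $0$ and $u$, hence on $[0,u]$. The profit $qf(\gamma q)$ increases in $q$, so its minimum on $[\ell,u]$ is $W^\pm(\ell,u)$.

For the upper bound we use only that the consistent arcs contain a directed cycle. Take a robustly admissible leg. Let $j$ have the smallest factor on the cycle, and let $i$ precede it. Since $t_i\ge t_j$, inequality (10) at $u$ gives $(1/t_j-1)/X\le\gamma$. By minimality, the same bound holds for every token on the cycle. Hence every arc $i\to j$ of the cycle has

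$$g_{ij}(\ell)\le t_i/t_j-1+\gamma\ell.$$

Some arc has $t_i\le t_j$, and its profit at $\ell$ is at most $\ell f(\gamma\ell)$.

If the leg attains the bound, then $t_i\ge t_j$ on every arc of the cycle. The factors are then equal, and $g_{ij}(\ell)=\gamma\ell$ forces their value to be $t^\star$.

For (c), write $W(\ell)=\ell f(g_0)$ with $g_0=\tau(X+\ell)/((1-\tau)X)$. Then

$$\frac{\gamma\ell}{g_0}=\frac\ell u\cdot\frac{X+u}{X+\ell}\in\Big[\frac\ell u,1\Big].$$

Both bounds follow because $f$ is increasing and concave on $[0,\infty)$ with $f(0)=0$. ∎

**Proof of Theorem 4.2.** By Theorem 4.1(b), the condition is $\gamma\ell^2/(1+\gamma\ell)>c$, or $\ell^2-c\ell-c/\gamma>0$. The smaller root of this quadratic is at most zero, and the larger is $\lambda_c^\pm(u)$. ∎

### A.3 Classification

For a weighted forest and constants $C_v>0$, define

$$\Phi(x)=-\sum_{v:\,b_v>0}C_ve^{-\theta_v(x)}+\sum_{v:\,b_v=0}C_vx_v.$$

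The forest markets are exactly the nonempty superlevel sets of such functions.

**Proof of Theorem 4.3(a).** With $p=\nabla\Phi$, the form $Q=-\nabla^2\Phi$ is the form $Q^*$ of Lemma A.1. So (7) holds, and hence (3). During a swap $i\to j$, the marginal price $r(q)=h_x'(q)$ therefore solves

$$r'=-\beta_{ij}r-\beta_{ji}r^2,\qquad r(0)=r_{ij}(x).\tag{12}$$

Solutions are unique, and distinct solutions never meet. Thus $h_x(q)=\int_0^qr$ depends on $x$ only through $r_{ij}(x)$, and is strictly increasing in it. Finally, $r_{ij}$ and $r_{ji}=1/r_{ij}$ cannot both fall. ∎

**Proof of Theorem 4.3(b).** For each pair, the states at which $dr_{ij}$ and $d\kappa_{ij}$ are independent form an open set. If $S$ is real analytic, this set is empty or dense, because $S$ is connected. If it is nonempty for some pair, Lemma 5.2 finishes the proof. So assume it is empty for every pair. We show that $K$ is a forest market.

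*The forest.* Take the constants of Lemma 5.3. By (4), $b_i=|\beta_{ij}|$ does not depend on $j$. Define $i\prec j$ to mean $\beta_{ij}<0$.

Since $d_{ij}>0$, equation (7) shows that $\beta_{ij}\le0$ implies $\beta_{ji}>0$. So $\prec$ is asymmetric, at most one rate is zero, and a token with rate zero is comparable to no other.

If $i\prec j\prec k$, then $\beta_{ji}>0>\beta_{jk}$. Rule (4) applied at $j$ gives $\beta_{ik}=\beta_{ij}<0$. So $\prec$ is transitive.

If distinct $i,j$ both precede $k$ and $i\not\prec j$, then $\beta_{ij}\ne\beta_{ik}$. Rule (4) gives $\beta_{ji}=\beta_{jk}<0$, so $j\prec i$. Predecessors therefore form chains.

We have a weighted forest whose constants in Lemma A.1 are the given $\beta_{ij}$. Fix a smooth normal field $p$ on $S$, which makes the $\omega_v$ smooth functions on $S$. Since the $d_{ij}$ determine $Q$, Lemma A.1 gives $Q=Q^*$ on every tangent space.

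*The weights are positive.* Suppose first that all rates are positive. Then

$$\Omega:=\sum_v\omega_v=\sum_{i\text{ minimal}}p_i/b_i>0.$$

Fix $v$ and define $\xi$ by $\theta_w(\xi)=\mathbf 1_{w=v}-\omega_v/\Omega$ for all $w$. This vector is nonzero and tangent. So $0<Q(\xi,\xi)=\omega_v-\omega_v^2/\Omega$, and $\omega_v>0$.

If instead $b_o=0$, then $\omega_o=p_o>0$. For $v\ne o$, take $\theta_v(\xi)=1$, $\theta_o(\xi)=-\omega_v/\omega_o$, and all other $\theta_w(\xi)=0$. Then $\xi$ is tangent and $\omega_v=Q(\xi,\xi)>0$.

*Integration.* For tangent $\xi$, the linear form $dp(\xi)+Q^*(\xi,\cdot)$ vanishes on the tangent space. It therefore equals $\mu(\xi)p$ for a scalar $\mu(\xi)$. Put $\varepsilon_v=1$ if $b_v>0$ and $\varepsilon_v=0$ otherwise. Comparing coefficients of $\theta_v$ and dividing by $\omega_v$ gives

$$d(\log\omega_v+\varepsilon_v\theta_v)=\mu\qquad\text{for every }v.$$

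Since $S$ is connected, $\omega_v(x)=m(x)C_ve^{-\varepsilon_v\theta_v(x)}$ for constants $C_v>0$ and one positive function $m$. Thus $p=m\nabla\Phi$, and $\Phi$ takes a constant value $\Phi_0$ on $S$.

Each line parallel to $(1,\dots,1)$ meets $K$ in an upward ray starting on $S$, and $\Phi$ increases strictly along the line. Hence $K=\{\Phi\ge\Phi_0\}$. ∎

**Proof of Corollary 4.4.** In an LMSR, $x_i\ge(\log C_i)/b_i$, so reserves are finite. If $i\prec j$, we can lower $x_j$ by any $M>0$ and raise $x_i$ by $Mb_j/b_i$ without lowering any $\theta_v$. If $b_o=0$, any decrease in another coordinate can be offset by raising $x_o$. So no other forest market has finite reserves.

Weighted and StableSwap pools are markets because $\sum_i w_i\log x_i$ and $a\sum_i x_i-b/\prod_i x_i$ have positive gradients and negative definite Hessians, and tend to $-\infty$ at each boundary point of the orthant.

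For a connected network, $K$ is closed because it is a sum of closed subsets of the nonnegative orthant. A supporting normal $p\geq0$ has no zero entry. Otherwise some pool would join tokens with $p_i>0=p_j$, and the infimum of $p\cdot x$ over that pool would not be attained. Hence

$$S=\nabla V(\mathbb R^n_{>0}),\qquad V(p)=\sum_{\text{pools }e=\{i,j\}}2\sqrt{k_ep_ip_j}.$$

The matrix $(-p_ip_jV_{ij})$ is the Laplacian of a connected graph with positive weights. So $-\nabla^2V$ is positive semidefinite with kernel spanned by $p$. It follows that $\nabla V$ is an injective analytic immersion of the space of price rays onto $S$, and an embedding by invariance of domain. It also follows that $Q$ is positive definite.

All three kinds of market are real analytic and have finite reserves, so it remains to show that none is an LMSR. In an LMSR, (12) gives $r'\le-b_ir$, so the marginal price decays exponentially in $q$. In a weighted pool it is a constant multiple of $(x_i+q)^{-1-w_i/w_j}$. In the other two cases $K$ is semialgebraic, and therefore so is $1/r(q)$. A semialgebraic function on a half-line is eventually bounded by a power of $q$ [10, §2.6], which excludes exponential decay of $r$. ∎

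### A.4 Hidden pairs

**Proof of Theorem 4.5.** Each leg constructed below can be taken arbitrarily close to the initial state, so it is robustly admissible by (5).

*(a)* The proof of Theorem 4.3(a) applies for every $n\ge2$. So a leg front-runs all consistent orders exactly when it lowers $r_{ij}$ on every arc. This is impossible on a directed cycle, where the product of the $r_{ij}$ is always 1. If $H$ is acyclic, choose numbers $m_i$ with $m_i<m_j$ on every arc $i\to j$. The set of prices is open, so for small $\epsilon>0$ we can move to the state with prices $p_ie^{\epsilon m_i}$.

*(b)* The output of $(i,j,q)$ is

$$x_j\Big(1-\Big(\frac{x_i}{x_i+q}\Big)^{w_i/w_j}\Big),$$

which is strictly decreasing in $x_i$. Multiplying both $x_i$ and $x_j$ by $t$ changes it to $t\,h_x(q/t)$. This is strictly increasing in $t$, since $h_x$ is strictly concave and $h_x(0)=0$.

Suppose token $o$ has no incoming arc. Multiply all other reserves by $t<1$, and raise $x_o$ to preserve the invariant. On every arc, the output reserve has factor $t$ and the input reserve has factor at least $t$. So every output falls.

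Conversely, suppose every token has an incoming arc. Given a leg with factors $t_k$, let $j$ have the largest. The invariant forces $t_j\ge1$. On an arc $i\to j$ we have $t_i\le t_j$, so the output is at least $t_jh_x(q/t_j)\ge h_x(q)$. That order is not front-run.

*(c)* Let the leg multiply the hub reserve $Z_j$ of pool $j$ by $z_j$, and put $z_0=1$. It front-runs $i\to0$ exactly when $z_i<1$, and $0\to j$ exactly when $z_j>1$. For an order between spokes, (8) gives $1/v=A/q+B$, where, up to positive constants,

$$A=\frac{z_j^2}{z_i^2},\qquad B=z_j+\frac{Z_j}{Z_i}\cdot\frac{z_j^2}{z_i}.$$

Both are strictly decreasing in $z_i$. At $z_i=z_j=z$, the coefficient $A$ has its honest value and $B$ is $z$ times its honest value.

Consequently, if an arc $i\to j$ of any of the three types is front-run and $z_j\le1$, then $z_i<z_j$. Under a universal front-run, $z$ therefore strictly decreases as we move backward along any directed walk ending at $0$. Such a walk cannot repeat a token, so no directed cycle contains or reaches the hub.

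Conversely, suppose no directed cycle contains or reaches the hub. Let $U$ consist of $0$ and the tokens with a directed path to $0$. Then $H$ is acyclic on $U$, no arc enters $U$ from outside, and no arc goes from $0$ into $U$.

Give all tokens outside $U$ a common factor $z>1$. Process $U\setminus\{0\}$ in topological order. When $j$ is reached, each arc $i\to j$ already has $z_i<1$, so its coefficients $A$ and $B$ strictly exceed their honest values at $z_j=1$. Choose $z_j<1$ close enough to 1 that they still do.

Arcs into $U\setminus\{0\}$ are front-run by construction. Arcs into $0$ have $z_i<1$. Arcs with head outside $U$ have $z_i\le z_j$ and $z_j>1$. So every consistent order is front-run. ∎

## Appendix B. Deferred Proofs for Extensions

**Proof of Proposition 6.1.** Formulas (10) and (11) hold on every arc. The upper bound in the proof of Theorem 4.1(b) used only a directed cycle, so it applies. To attain it, multiply every reserve except that of the isolated token by $t^\star$, and let that token restore the invariant. ∎

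**Proof of Proposition 6.2.** With the direction public, Theorem 4.1(a) shows that the guarantee on $I_j$ is $W(j\Delta)$. The ratio $W(q)/q=\tau(X+q)/(X+\tau q)$ is increasing. By Theorem 4.1(c),

$$W^\pm\big((j+1)\Delta,(j+2)\Delta\big)\ge\frac{j+1}{j+2}\,W\big((j+1)\Delta\big)\ge\frac{(j+1)^2}{j(j+2)}\,W(j\Delta)>W(j\Delta).\qquad∎$$

**Proof of Proposition 6.4.** Choose units in which all three reserves equal $X$. The pool evolves as a fee-free pool driven by effective inputs, and each unit of effective input costs a fee of $\rho/\alpha$. The victim's effective size is $\alpha q$.

Thin the pair by a factor $t<1$. This takes two swaps of the third token, with total effective input $(t^{-2}-1)X$. By (11), the profit before fees is

$$\pi=\frac{(1-t)(\alpha q)^2}{tX+(1-t)\alpha q}.$$

It increases in $q$, and is at most $(1-t)X$ because $\alpha q\le X$. The unwind sells the victim's output token and input token for the third token, with effective inputs $(1-t)X$ and $(1-t)X-\pi$ respectively. In either direction, the profit net of fees is therefore at least

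$$(1-t)\left[\frac{(\alpha\ell)^2}{tX+(1-t)\alpha\ell}-\frac\rho\alpha X\Big(2+\frac{1+t}{t^2}\Big)\right].$$

As $t\uparrow1$, the bracket tends to $(\alpha\ell)^2/X-4\rho X/\alpha$, which is positive by hypothesis. For $t$ near 1, the leg is also robustly admissible by (5). ∎
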